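# A Diffusive Barrier to Safe Exploitative Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Handina, Ren and Wierman judge a strategy that acts on untrusted type beliefs by its missed opportunity and its risk. They obtain a linear tradeoff in normal-form games and ask for sharper bounds in stochastic Bayesian games, where one stationary strategy must serve every initial state. We show that the linear tradeoff fails there even when the opponents cannot influence the state, and we determine what replaces it. For such games with diameter $D$, discount factor $\gamma$ and a rectangular hypothesis set, the worst-case Pareto front is an explicit curve governed by $L=D\sqrt{2(1-\gamma)}$, up to an additive error $3D(1-\gamma)$. The curve is the normal-form line at $L=0$ and collapses to that line's two endpoints as $L\to\infty$. For arbitrary hypothesis sets, we bound the cost of stationarity game by game, with the optimal leading constant.

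## 1 Introduction

> "*… the most probable place to find a drunken man who is at all capable of keeping on his feet is somewhere near his starting point!*" — Karl Pearson, 1905

An agent with a prediction of its opponents' types can best respond to the prediction, or ignore it and secure the value of the game. Li, Handina, Ren and Wierman [1] study the compromises between these choices. In fair normal-form games with unrestricted types, they prove that mixing the two is optimal in the worst case, so the Pareto front is a line segment.

Their results for stochastic Bayesian games leave the shape of the front open, and they list tighter bounds as a future direction. Their lower bound [1, Theorem 4.2] is proved on a game with one state. Their upper bound on risk [1, Theorem 4.1] is at least $3r_{\max}/(1-\gamma)$ for rewards in $[-r_{\max},r_{\max}]$, which exceeds every possible payoff gap.

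Two features of their model interact. Strategies are stationary, and payoff gaps are maximized over the initial state. When the agent alone controls the transitions, either feature by itself is harmless. An agent with memory can toss one coin and commit to one of its two plans. A stationary agent that knows its initial state can reproduce the resulting occupancy measure. An agent with neither ability has to keep travelling between the states where it exploits and the states where it is safe, without remembering which way it is going. This raises the following question.

<p align="center"><i>How much of the normal-form tradeoff can a stationary strategy deliver from every initial state?</i></p>

**Contributions.** We answer this question for single-controller games, in which the opponents affect only the rewards. Scale payoffs to $[0,1]$, and let $\nu$ be the value of the game and $D$ its diameter.

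First, for rectangular hypothesis sets, the worst-case front is the lower envelope of the opportunity-risk pairs

$$
\beta_L(\lambda,t)=1-(1-\lambda)\nu-\lambda e^{-Lt},\qquad 
\delta_L(\lambda,t)=1-(1-\lambda)\nu e^{-L/t}, \tag{1}
$$

where $L=D\sqrt{2(1-\gamma)}$, $\lambda\in[0,1]$ and $t>0$. Theorems 3.1 and 3.2 prove this up to an additive error $3D(1-\gamma)$. The tradeoff therefore breaks down when the diameter reaches the *square root* of the effective horizon $1/(1-\gamma)$, although travel times are still negligible at that scale. Beyond it, any fixed improvement on the safe strategy's opportunity forces asymptotically the largest possible risk.

Second, for arbitrary hypothesis sets, we compare stationary strategies with strategies that remember their own play. In a game of radius $R$, the worst-case cost of stationarity is $1-\rho^{2R}\pm O(R(1-\gamma))$, where

$$
\rho=\frac{\gamma}{1+\sqrt{1-\gamma^2}},\qquad \ln\frac1\rho\sim\sqrt{2(1-\gamma)}\quad(\gamma\to1). \tag{2}
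$$

This is the content of Theorems 4.1 and 4.2. It rests on a statement about Markov decision processes (MDPs), Proposition 4.1, whose constant is optimal for every $\gamma$ and every integer $R$.

## 2 Related Work

**Safe Exploitation.** Exploiting an opponent model while limiting worst-case loss was studied by Johanson et al. [2] and by Ganzfried and Sandholm [3]. We use the model and criteria of [1]. Handina et al. [4] take the study of untrusted advice to repeated games against no-regret learners, where there is no state.

**Single-Controller Games and Robust MDPs.** Single-controller games are a classical subclass of stochastic games [5]. For a fixed initial distribution, tradeoffs between reward functions reduce to linear programs over occupancy measures [6]. Xu and Mannor [7] compute the tradeoff between nominal and worst-case performance under reward uncertainty. They also show that memory may be needed under transition uncertainty. Benyamine et al. [8] characterize when one stationary policy is robustly optimal for all initial distributions. We quantify the loss when one stationary policy must meet several objectives from all initial states.

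**Fast Mixing.** The closest precursor of our bounds is the almost-mixing theorem of Olesker-Taylor and Zanetti [9]. On an undirected graph of diameter $D$, they build a reversible chain with spectral gap at least $\eta/(12D^2)$ whose equilibrium dominates $1-\eta$ times a target distribution. The scale $D^2$ thus already appears in their work. Proposition 4.1 concerns discounted occupancy instead of the spectral gap. It allows directed graphs and stochastic transitions, and its constant is exact. The slowness of memoryless walks on a path, and its removal by one bit of memory, are well known [10, 11].

Our existence proofs borrow the product criterion of Nash bargaining [12] and the statewise fixed-point argument of Fink [13]. The ratios in Lemma 2 are those of Donsker and Varadhan [14].

## 3 Single-Controller Games with Rectangular Hypothesis Sets

### 3.1 Model, Opportunity, and Risk

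The state set $\mathcal S$ and all action sets are finite. In state $s$, the agent chooses $a$ and the opponents choose a profile $b$. The agent receives $r(s,a,b)\in[0,1]$, and the next state is drawn from $p(\cdot\mid s,a)$. The discount factor is $\gamma\in(0,1)$. Action sets may vary with the state, since duplicating actions makes them equal in size.

Each type $\theta$ in the hypothesis set $\Theta$ specifies a stationary opponent strategy $\sigma(s;\theta)$. Write $r_\theta(s,a)=\mathbb E_{b\sim\sigma(s;\theta)}r(s,a,b)$. A policy $\pi$ started at $s$ has occupancy measure and payoff

$$
d^\pi_s(s',a)=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb P^\pi_s(s_j=s',a_j=a),\qquad V^{\pi,\theta}(s)=\langle d^\pi_s,r_\theta\rangle .
$$

Let $V^{\star,\theta}$ be the optimal payoff against $\theta$. A *stationary strategy* maps each belief $\theta$ to a randomized stationary policy $\pi(\theta)$. Following [1], its payoff gap is

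$$
\Delta(\varepsilon;\pi)=\sup_{\theta,\theta^\star}\ \max_{s}\Big(V^{\star,\theta^\star}(s)-V^{\pi(\theta),\theta^\star}(s)\Big),
$$

where the supremum is over pairs with $\max_s\|\sigma(s;\theta)-\sigma(s;\theta^\star)\|_1\le\varepsilon$. The *(missed) opportunity* is $\beta(\pi)=\Delta(0;\pi)$ and the *risk* is $\delta(\pi)=\sup_\varepsilon\Delta(\varepsilon;\pi)$. The *value* is $\max_\pi\inf_\theta\mathbb E_{s\sim p_0}V^{\pi,\theta}(s)$, where $\pi$ ranges over stationary policies and $p_0$ is the initial distribution.

All gaps lie in $[0,1]$, and multiplying them by $2r_{\max}/(1-\gamma)$ restores the units of [1]. A fair game has value $1/2$. For unrestricted types and value at least $\nu$, the normal-form guarantee of [1, Theorem 3.1] becomes the line

$$
\beta=(1-\lambda)(1-\nu),\qquad \delta=1-(1-\lambda)\nu . \tag{3}
$$

**Definition 1.** The game has *diameter at most* $D\ge1$ if, from every state, every other state can be reached by some policy in expected time at most $D$ [15]. The set $\Theta$ is *rectangular* if its strategies form a product $\prod_s\Theta_s$ of compact sets of mixed action profiles.

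For example, the set of all stationary opponent strategies is rectangular. In this section, $\nu\in(0,1)$ and

$$
L=D\sqrt{2(1-\gamma)},\qquad \omega=D(1-\gamma).
$$

### 3.2 Motivating Example: The Corridor Game

Let $D$ and $M\ge\max\{1/\nu,\,1/(1-\gamma)\}$ be integers. The states are $0,\dots,D$, and $p_0$ is concentrated at $0$. One opponent chooses $b\in\{0,\dots,M\}$, and $\Theta$ contains all its stationary strategies. The agent can move to an adjacent state for reward $0$. Its other actions leave the state unchanged:

- *rest*, at state $0$, pays $\nu$;
- *harvest*, at state $D$, pays $\mathbf 1\{b=0\}$;
- *guess* $i\in\{1,\dots,M\}$, at state $D$, pays $\mathbf 1\{b=i\}$.

The diameter is $D$. Resting secures $\nu$, and no action earns more against the uniform distribution on $\{1,\dots,M\}$. Hence the value is $\nu$.

**With memory.** Toss a coin once. With probability $\lambda$, best respond to the belief. Otherwise, walk to state $0$ and rest. This attains (3) up to an additive $\omega$.

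**Without memory.** Under the belief that the opponent always plays $0$, the agent wants to cross the corridor in both directions. Informally, an unbiased walk needs about $D^2$ steps, and a bias speeds up one crossing only by slowing the other. The parameter $t$ in (1) measures this bias.

### 3.3 Opportunity-Risk Tradeoff for Games of Bounded Diameter

**Theorem 3.1 (Existence).** *Consider a single-controller game with diameter at most $D$, rectangular $\Theta$, and value at least $\nu$. For every $\lambda\in[0,1]$ and $t>0$, some stationary strategy $\pi$ satisfies*

$$
\beta(\pi)\le\beta_L(\lambda,t)+3\omega,\qquad \delta(\pi)\le\delta_L(\lambda,t)+3\omega .
$$

Mixing a best response with a safe policy state by state is not enough. In the corridor with $D=1$, such a mixture spends a long-run fraction $2\lambda(1-\lambda)$ of its steps moving, however close $\gamma$ is to $1$.

Our strategy instead satisfies

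$$
\operatorname{supp}\pi(s)\subseteq\arg\max_a\ \big\{w_1(s)Q_1^\pi(s,a)+w_2(s)Q_2^\pi(s,a)\big\}. \tag{4}
$$

Here $Q^\pi_1$ and $Q_2^\pi$ are the policy's own action values for the believed reward and for a guaranteed reward. The weights depend on the ratio of the two corresponding state values. By contrast, the value-based rule of [1] applies fixed weights to the values of two other policies. The proof is in Appendix B.

**Theorem 3.2 (Impossibility).** *For every stationary strategy $\pi$ in the corridor game, there are $\lambda\in[0,1]$ and $t>0$ such that*

$$
\beta(\pi)\ge\beta_L(\lambda,t)-\omega,\qquad \delta(\pi)\ge\delta_L(\lambda,t)-\omega .
$$

The proof is in Appendix C. To combine the two theorems, define

$$
\delta^\star(\beta_0)=\sup_{\text{games}}\ \inf\{\delta(\pi):\pi\text{ stationary},\ \beta(\pi)\le\beta_0\},
$$

where the supremum is over the games of Theorem 3.1.

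**Corollary 3.1 (Pareto Optimality).** *Fix $0<\beta_0<1-\nu$. Let $\gamma\to1$, with integers $D$ such that $L\to\Lambda\in[0,\infty]$. Then $\delta^\star(\beta_0)$ converges to*

$$
F_\Lambda(\beta_0)=1-\nu\sup_{1-\beta_0<A<1}\ \frac{A-1+\beta_0}{A-\nu}\,\exp\Big(-\frac{\Lambda^2}{\ln(1/A)}\Big).
$$

*The limit lies on the line (3) if and only if $\Lambda=0$. It equals $1$ if and only if $\Lambda=\infty$.*

The proof is in Appendix D. In the range $(1-\gamma)^{-1/2}\ll D\ll(1-\gamma)^{-1}$, one remembered coin toss attains the whole line in the corridor, while stationary strategies attain only its endpoints.

## 4 Single-Controller Games with Arbitrary Hypothesis Sets

We now drop rectangularity and compare strategies within each individual game.

### 4.1 Preliminaries: Radius and Invariant Measures

**Definition 2.** The game has *radius at most* $R\ge1$ if some *hub* state $o$ can reach every state, and can be reached from every state, in expected time at most $R$.

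**Definition 3.** A probability distribution $z$ on state-action pairs is *invariant* if $\sum_a z(s',a)=\sum_{s,a}z(s,a)p(s'\mid s,a)$ for all $s'$.

**Definition 4.** A strategy is *oblivious* if it uses only its belief, private randomness, and the history of states and of its own actions.

An oblivious strategy knows the initial state and has unlimited memory. Like a stationary strategy, it learns nothing about the true type. Its payoff gap is defined in the same way.

### 4.2 The Cost of Stationarity

**Theorem 4.1 (Game-Wise Existence).** *Consider a single-controller game with radius at most $R$ and any $\Theta$. For every oblivious strategy $\pi'$, there is a stationary strategy $\pi$ such that, for all $\varepsilon\ge0$,*

$$
\Delta(\varepsilon;\pi)\le\Delta(\varepsilon;\pi')+1-\rho^{2R}+2R(1-\gamma).
$$

The bound does not depend on the numbers of states, actions or types. It follows from the next result, and both are proved in Appendix E.

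**Proposition 4.1.** *In a finite MDP with radius at most $R$, for every invariant $z$ there is a stationary policy $\pi$ such that*

$$
d_s^\pi\ge\rho^{2R}z\quad\text{entrywise, for every initial state } s .
$$

For the converse we use the *patrol game*. Join $N\ge2$ corridors of integer length $R$ at a common state $0$, where the only actions are the $N$ moves. Moves pay nothing, and each corridor has a harvest action at its far end. There are $N$ types. Type $i$ always blocks corridor $i$, so that harvesting in corridor $j$ pays $\mathbf 1\{j\ne i\}$.

**Theorem 4.2 (Game-Wise Impossibility).** *In the patrol game with $N\ge1/(1-\gamma)$, some oblivious strategy has opportunity and risk at most $3R(1-\gamma)$. Every stationary strategy has risk at least*

$$
1-\rho^{2R}-2R(1-\gamma).
$$

*Moreover, for every $\gamma$ and every integer $R\ge1$, the constant $\rho^{2R}$ in Proposition 4.1 cannot be increased.*

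The proof is in Appendix F. When $R\sqrt{1-\gamma}\to0$, the worst-case cost of stationarity is thus $(2\sqrt2+o(1))R\sqrt{1-\gamma}$.

## 5 Case Studies

**Fair Games.** Let $\nu=1/2$, and suppose the agent wants to halve the safe strategy's worst-case missed opportunity, so that $\beta_0=1/4$. Evaluating Corollary 3.1 gives the following rounded values.

| $\Lambda$ | 0 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
| Least worst-case risk | 0.750 | 0.816 | 0.895 | 0.968 | 0.999 |

Full trust in the belief has risk at most $1$. About a quarter of the protection offered by the normal-form mixture is lost at $\Lambda=0.1$, and nearly all of it at $\Lambda=1$.

**Patrolling a Directed Network.** Consider a directed graph of radius $R$ in which waiting is allowed. Any desired coverage distribution $\mu$ on the vertices defines an invariant measure on the waiting actions. Let $J$ be an independent time with $\mathbb P(J=j)=(1-\gamma)\gamma^j$. Since $\cosh(\ln\rho)=1/\gamma$, we have $\ln(1/\rho)\le\sqrt{2/\mathbb EJ}$. If $\mathbb EJ\ge8R^2/\eta^2$, Proposition 4.1 therefore gives a memoryless patrol whose law at time $J$ dominates $(1-\eta)\mu$ from every starting vertex.

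## 6 Concluding Remarks

The normal-form tradeoff of [1] extends to single-controller games, asymptotically and in the worst case, precisely when the diameter is small compared with the square root of the horizon. A corridor is extremal for the Pareto front, and a star of corridors is extremal for the game-wise cost of stationarity.

**Limitations and Future Directions.** Our lower bounds are instances of the general model of [1], but our upper bounds need the single-controller assumption. The strategies come from a fixed-point theorem, and we give no efficient algorithm for finding them. For fixed $\gamma$, the front is determined only up to $O(D(1-\gamma))$. The corridor game also uses many actions, and we have not determined the front when their number is bounded.

## A Auxiliary Lemmas

Write $Px(s,a)=\sum_{s'}p(s'\mid s,a)x(s')$, and let $\tau_s$ be the hitting time of $s$. Note that $\rho+1/\rho=2/\gamma$.

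We use Kakutani's theorem [16]: a correspondence from a nonempty compact convex subset of $\mathbb R^n$ to itself, with closed graph and nonempty convex values, has a fixed point. Stationary policies form such a set, and $d_s^\pi$ and $\mathbb E^\pi_s\gamma^{\tau_o}$ are continuous in $\pi$.

**Lemma 1.** *Suppose $s$ can be reached from every state in expected time at most $T$. Let $d$ be the occupancy measure from $s$ of any policy, possibly history dependent. Then some invariant $z$ satisfies $z\ge d/(1+T(1-\gamma))$.*

*Proof.* Run the policy for an independent number $K\geq 1$ of steps, where $\mathbb P(K>j)=\gamma^j$, and then return to $s$. The expected state-action counts are $d/(1-\gamma)+f$, where $f\ge0$ has total mass at most $T$. The trajectory is closed, so it enters and leaves each state equally often. The normalized counts are therefore invariant. ∎

**Lemma 2.** *Let $x,v:\mathcal S\to(0,\infty)$, $f\ge0$ and $q\in(0,1)$ satisfy, for every $(s,a)$,*

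$$
(1-\gamma)f(s,a)+\gamma\Big(q\,\frac{Px(s,a)}{x(s)}+(1-q)\frac{Pv(s,a)}{v(s)}\Big)\le1. \tag{5}
$$

*(i) Every invariant $z$ satisfies $\langle z,f\rangle\le1$.*

*(ii) If $s'$ can be reached from $s$ in expected time at most $T>0$, then*

$$
q\Big(\frac{x(s')}{x(s)}\Big)^{1/T}+(1-q)\Big(\frac{v(s')}{v(s)}\Big)^{1/T}\le\frac1\gamma .
$$

*Proof.* (i) Draw $(s,a)\sim z$ and $s'\sim p(\cdot\mid s,a)$. The states $s$ and $s'$ have the same law, so $\mathbb E\ln(x(s')/x(s))=0$. Jensen's inequality gives $\mathbb E[x(s')/x(s)]\ge1$, and likewise for $v$. Now average (5) over $z$.

(ii) Follow a policy that reaches $s'$ with $\mathbb E\tau_{s'}\le T$. Give each transition (state, action, next state) mass equal to $1/T$ times its expected number of uses before $\tau_{s'}$. Put the remaining mass $1-\mathbb E\tau_{s'}/T$ on a dummy transition from $s$ to itself.

Draw a transition from this distribution, and let $X$ and $Y$ be the factors by which it multiplies $x$ and $v$. By (5), $\mathbb E[qX+(1-q)Y]\le1/\gamma$. Telescoping gives $\mathbb E\ln X=T^{-1}\ln(x(s')/x(s))$, and likewise for $Y$. Apply Jensen's inequality to $X$ and to $Y$. ∎

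## B Proof of Theorem 3.1

We first prove a statement about two reward functions. Write $V_i^\pi(s)=\langle d_s^\pi,r_i\rangle$ and $Q_i^\pi=(1-\gamma)r_i+\gamma PV_i^\pi$.

**Lemma 3.** *Consider an MDP with diameter at most $D$ and rewards $r_1\ge r_2\ge0$. Suppose invariant measures $z_1,z_2$ satisfy $\langle z_i,r_i\rangle\ge g_i>0$. Let $y\in(0,1]$, and let $\xi,\zeta>0$ satisfy $\xi\zeta>D^2(\gamma^{-2}-1)$. Put*

$$
u_1=yg_2+(1-y)g_1e^{-\xi},\qquad u_2=yg_2e^{-\zeta}.
$$

*Then some stationary $\pi$ satisfies $V^\pi_i(s)\ge\gamma^Du_i$ for $i=1,2$ and all $s$.*

*Proof.* Put $G=g_1e^{-\xi}$. Suppose first that $G<g_2$, so that $u_1,u_2\le g_2$. The policy induced by $z_2$, started from the state marginal of $z_2$, earns at least $g_2$ under $r_2$. Hence the optimal $r_2$-value is at least $g_2$ at some state. By travelling to that state and using Jensen's inequality, it is at least $\gamma^Dg_2$ everywhere. An optimal stationary policy for $r_2$ then suffices, because $r_1\ge r_2$.

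From now on $G\ge g_2$. We may assume that both rewards are strictly positive. Otherwise, add a constant to both, let it tend to zero, and take a convergent subsequence of policies.

**Step 1: A curve and its weights.** Let

$$
q=\frac{\zeta}{\xi+\zeta},\qquad k(h)=qe^{\xi h}+(1-q)e^{-\zeta h}.
$$

Convexity of the exponential gives $k\ge1$. Also,

$$
k(h)k(-h)=1+2q(1-q)\big(\cosh((\xi+\zeta)h)-1\big)\ge1+\xi\zeta h^2. \tag{6}
$$

For $\ell\in[0,1]$, define $\Gamma(\ell)\in\mathbb R^2$ by

$$
\Gamma_1(\ell)=qGe^{\xi\ell}+(u_1-qG)e^{-\zeta\ell},\qquad \Gamma_2(\ell)=yg_2e^{-\zeta\ell}.
$$

The ratio $\Gamma_1/\Gamma_2$ is positive and strictly increasing, and $\Gamma_1(0)=u_1$, $\Gamma_2(1)=u_2$. Define $w^\ell\in\mathbb R^2$ by

$$
w^\ell_1=\frac{e^{-\xi\ell}}{G},\qquad g_2(w^\ell_1+w^\ell_2)=e^{-\xi\ell}+\frac{1-q}{y}\big(e^{\zeta\ell}-e^{-\xi\ell}\big).
$$

Substituting $u_1-qG=yg_2+(1-y-q)G$ gives

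$$
w^\ell\cdot\Gamma(\ell')=k(\ell'-\ell). \tag{7}
$$

Since $y\le1$, we have $g_2(w_1^\ell+w_2^\ell)\ge k(-\ell)\ge1$. Hence

$$
w_1^\ell+w_2^\ell\ge\frac1{g_2}\ge\frac1G\ge w_1^\ell\ge\frac1{g_1}, \tag{8}
$$

and in particular $w^\ell\ge0$.

Add the two weights $w^-=(1/u_1,0)$ and $w^+=(0,1/u_2)$. Since $u_1\le g_1$ and $u_2\le g_2$,

$$
w_1^-\ge1/g_1,\qquad w_1^++w_2^+\ge1/g_2. \tag{9}
$$

As $w^0\cdot\Gamma(0)=1$, the number $w^0\cdot\Gamma(\ell)$ is a convex combination of $\Gamma_1(\ell)/\Gamma_1(0)$ and $\Gamma_2(\ell)/\Gamma_2(0)$. The first of these is the larger. This observation and its counterpart at the other endpoint give

$$
w^-\cdot\Gamma(\ell)\ge k(\ell),\qquad w^+\cdot\Gamma(\ell)\ge k(\ell-1). \tag{10}
$$

In particular, $\Gamma(\ell)\ge(u_1,u_2)$ for all $\ell$.

**Step 2: A fixed point.** For $U\in(0,\infty)^2$, let $\ell(U)\in[0,1]$ be the point where $\Gamma_1/\Gamma_2$ is closest to $U_1/U_2$. Put $m(U)=\min_iU_i/\Gamma_i(\ell(U))$. Define a set $W(U)$ according to the position of $U_1/U_2$ relative to the range of $\Gamma_1/\Gamma_2$:

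| below it | at its left end | in its interior | at its right end | above it |
|---|---|---|---|---|
| $\{w^-\}$ | segment $[w^-,w^0]$ | $\{w^{\ell(U)}\}$ | segment $[w^1,w^+]$ | $\{w^+\}$ |

The correspondence $W$ is bounded, has convex values, and has a closed graph. Every $U'\in(0,\infty)^2$ satisfies $U'\ge m(U')\Gamma(\ell(U'))$. By the definitions, (7) and (10), every $w\in W(U)$ therefore satisfies

$$
w\cdot U=m(U),\qquad w\cdot U'\ge m(U')\,k\big(\ell(U')-\ell(U)\big). \tag{11}
$$

Write $V^\pi=(V_1^\pi,V_2^\pi)$ and $Q^\pi=(Q_1^\pi,Q_2^\pi)$. Map a pair $(\pi,(w(s))_s)$ to all pairs $(\pi',(w'(s))_s)$ such that $w'(s)\in W(V^\pi(s))$ and $\pi'(s)$ is supported on maximizers of $w(s)\cdot Q^\pi(s,\cdot)$. Here the weights range over a compact convex set containing all values of $W$. Kakutani's theorem gives a fixed point $(\pi,w)$, which satisfies (4).

Abbreviate $\ell(s)=\ell(V^\pi(s))$ and $m(s)=m(V^\pi(s))$. For every action $a$,

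$$
w(s)\cdot Q^\pi(s,a)\le w(s)\cdot V^\pi(s)=m(s).
$$

Divide by $m(s)$ and apply (11) to each possible next state. This gives (5) with

$$
x=me^{\xi\ell},\qquad v=me^{-\zeta\ell},\qquad f(s,a)=\frac{w_1(s)r_1(s,a)+w_2(s)r_2(s,a)}{m(s)}.
$$

**Step 3: The values cannot reach both ends of the curve.** By Lemma 2(ii), all states $s,s'$ satisfy

$$
\Big(\frac{m(s')}{m(s)}\Big)^{1/D}k\Big(\frac{\ell(s')-\ell(s)}{D}\Big)\le\frac1\gamma. \tag{12}
$$

Since $k\ge1$, we get $\min m\ge\gamma^D\max m$.

Suppose $\ell(s)=0$ and $\ell(s')=1$. Multiplying (12) by the same inequality with $s,s'$ exchanged gives $k(1/D)k(-1/D)\le\gamma^{-2}$. This contradicts (6) and the assumption on $\xi\zeta$. So one of the following holds.

- No state has $\ell(s)=0$. Then $w^-$ is never used, and (8)–(9) give $w_1(s)+w_2(s)\ge1/g_2$. As $r_1\ge r_2$, we have $f\ge r_2/(g_2\max m)$.
- No state has $\ell(s)=1$. Then $w^+$ is never used, and (8)–(9) give $w_1(s)\ge1/g_1$. Thus $f\ge r_1/(g_1\max m)$.

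Lemma 2(i), applied to $z_2$ or $z_1$ respectively, gives $\max m\ge1$. Hence $V^\pi(s)\ge m(s)\Gamma(\ell(s))\ge\gamma^D(u_1,u_2)$. ∎

*Proof of Theorem 3.1.* For $\lambda=1$, best respond to the belief. Assume $\lambda<1$.

Let $\bar\pi$ attain the value of the game. At each state, add an action *safe* that draws an original action from $\bar\pi(s)$. Stationary policies using this action are still stationary policies of the original game. Define $r_2(s,\text{safe})=\min_{\theta'}r_{\theta'}(s,\text{safe})$, and set $r_2=0$ on all other actions. Then $r_2\le r_{\theta'}$ for every type $\theta'$. By rectangularity, one type attains all these minima at once. Always playing *safe* therefore has $r_2$-value at least $\nu$ from some state.

Fix a belief $\theta$. Put $r_1=r_\theta$ and $g=\max_sV^{\star,\theta}(s)\in[\nu,1]$. By Lemma 1, we may apply Lemma 3 with

$$
g_1=\frac{g}{1+\omega},\quad g_2=\frac{\nu}{1+\omega},\quad y=1-\lambda,\quad \xi=\frac{Lt}{\gamma},\quad\zeta=\frac{L}{\gamma t}.
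$$

Indeed, $\xi\zeta=2D^2(1-\gamma)/\gamma^2>D^2(\gamma^{-2}-1)$. Let $\pi(\theta)$ be the resulting policy, and put $c=\gamma^D/(1+\omega)\in[1-2\omega,1]$.

Against $\theta$, its gap from any state is at most

$$
g-c\big((1-\lambda)\nu+\lambda ge^{-\xi}\big)\le1-c\big((1-\lambda)\nu+\lambda e^{-\xi}\big).
$$

Against any type, its gap is at most $1-c(1-\lambda)\nu e^{-\zeta}$. Replacing $c$ by $1$ changes each bound by at most $2\omega$. Finally, $u^\gamma\le\gamma u+1-\gamma$ for $u\ge0$, so

$$
0\le e^{-h}-e^{-h/\gamma}\le1-\gamma\qquad(h\ge0). \tag{13}
$$

Replacing $\xi$ and $\zeta$ by $Lt$ and $L/t$ thus costs at most a further $1-\gamma\le\omega$. ∎

## C Proof of Theorem 3.2

Consider states $0,\dots,n$, and suppose that every action at a state $i\ge1$ either moves to an adjacent state or stays in place. One of the staying actions at $n$ is the harvest. Fix a stationary policy, and give the step taken at time $j$ the *weight* $(1-\gamma)\gamma^j$.

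An *$i$-excursion* starts with a step $i-1\to i$ and ends with the next step $i\to i-1$, if there is one. For an $i$-excursion started at time $0$, let $A_i$ be the expected weight of its harvests divided by its expected total weight. Put $A=A_1$ and $B=\mathbb E_n\gamma^{\tau_0}$.

**Lemma 4.** *We have $A,B\le\gamma$. With the convention $\ln(1/0)=\infty$,*

$$
AB\le\rho^{2n},\qquad \ln\frac1A\cdot\ln\frac1B\ge2n^2(1-\gamma).
$$

*Proof.* Let $B_i=\mathbb E_i\gamma^{\tau_{i-1}}\in[0,\gamma]$. The strong Markov property gives $B=\prod_{i=1}^nB_i$.

An $i$-excursion has expected weight $1-\gamma B_i$. Its opening step has weight $1-\gamma$, and its closing step has expected weight $(1-\gamma)B_i$. The other steps therefore have expected weight $\gamma-B_i$. Their share of the total is

$$
C_i=\frac{\gamma-B_i}{1-\gamma B_i}\in[0,\gamma].
$$

This gives $A_n\le C_n$. For $i<n$, every harvest lies in one of the $(i+1)$-excursions among these other steps. By the strong Markov property, harvests make up a fraction $A_{i+1}$ of the expected weight of those excursions. So $A_i\le C_iA_{i+1}$, and $A\le\prod_iC_i$.

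The definition of $C_i$ can be rewritten as

$$
B_i+C_i=\gamma(1+B_iC_i). \tag{14}
$$

Hence $h=\sqrt{B_iC_i}\le1$ satisfies $2h\le\gamma(1+h^2)$, which forces $h\le\rho$. This proves $AB\le\rho^{2n}$.

The second inequality is trivial if $AB=0$. Otherwise, use $\ln(1/u)\ge2(1-u)/(1+u)$ for $u\in(0,1]$. With (14), this gives

$$
\ln\frac1{C_i}\,\ln\frac1{B_i}\ge4\,\frac{(1-C_i)(1-B_i)}{(1+C_i)(1+B_i)}=4\,\frac{1-\gamma}{1+\gamma}\ge2(1-\gamma).
$$

By the Cauchy–Schwarz inequality,

$$
\ln\frac1A\,\ln\frac1B\ge\Big(\sum_i\ln\frac1{C_i}\Big)\Big(\sum_i\ln\frac1{B_i}\Big)\ge2n^2(1-\gamma).\qquad∎
$$

*Proof of Theorem 3.2.* Apply Lemma 4, with $n=D$, to the policy used under the belief "always play $0$". There is a $t\in(0,\infty)$ with $L/\ln(1/B)\le t\le\ln(1/A)/L$. For this $t$, we have $A\le e^{-Lt}$ and $B\le e^{-L/t}$.

Start at state $0$, and let $1-\lambda$ be the expected weight of resting. All other steps belong to $1$-excursions, so harvests have expected weight $\lambda A$. If the belief is correct, the payoff is $(1-\lambda)\nu+\lambda A$, while the optimum is at least $\gamma^D\ge1-\omega$. Thus $\beta(\pi)\ge\beta_L(\lambda,t)-\omega$.

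Now start at state $D$ with the same belief. Resting has expected weight $(1-\lambda)B$, and some guess $i$ has expected weight at most $1/M\le\omega$. These weights do not depend on the true type. Against "always play $i$", the optimum is $1$ and the payoff is at most $(1-\lambda)\nu B+\omega$. Thus $\delta(\pi)\ge\delta_L(\lambda,t)-\omega$. ∎

## D Proof of Corollary 3.1

Put $A=e^{-Lt}$. Since $1-\beta_0>\nu$, the constraint $\beta_L(\lambda,t)\le\beta_0$ is equivalent to

$$
A\ge1-\beta_0\quad\text{and}\quad 1-\lambda\le\frac{A-1+\beta_0}{A-\nu}.
$$

Hence $F_L(\beta_0)=\inf\{\delta_L(\lambda,t):\beta_L(\lambda,t)\le\beta_0\}$. Whenever $3\omega<\beta_0<1-\nu-\omega$, Theorems 3.1 and 3.2 give

$$
F_L(\beta_0+\omega)-\omega\le\delta^\star(\beta_0)\le F_L(\beta_0-3\omega)+3\omega .
$$

The function $F_L(\beta_0)$ is locally Lipschitz in $\beta_0$, uniformly in $L$, because $A-\nu\ge1-\beta_0-\nu>0$. It is continuous in $L>0$ by (13), which holds with any number in $(0,1)$ in place of $\gamma$. It is continuous at $L=0$ because increasing limits commute with suprema. If $\Lambda<\infty$, then $\omega\to0$, and convergence follows.

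The fraction $(A-1+\beta_0)/(A-\nu)$ increases with $A$. So $F_0(\beta_0)=1-\nu\beta_0/(1-\nu)$, which is the line (3). For finite $\Lambda$,

$$
0<1-F_\Lambda(\beta_0)\le\big(1-F_0(\beta_0)\big)\exp\Big(-\frac{\Lambda^2}{\ln(1/(1-\beta_0))}\Big).
$$

Finally, $\delta^\star$ is nondecreasing in $D$. If $\Lambda=\infty$, its lower limit is therefore at least $F_{\Lambda'}(\beta_0)$ for every finite $\Lambda'$, and so equals $1$. ∎

## E Proof of Theorem 4.1

*Proof of Proposition 4.1.* Fix $0<\eta<\rho^R$. Let $\mathcal F$ be the simplex of functions $f\ge0$ that vanish off the support of $z$ and satisfy $\langle z,f\rangle=1$. For a stationary $\pi$ and $f\in\mathcal F$, define

$$
\phi(s)=\mathbb E^\pi_s\gamma^{\tau_o},\qquad \psi(s)=\eta+\langle d^\pi_s,f\rangle,\qquad c=\psi(o),
$$

$$
x=\eta(1-\phi)+\phi,\qquad v=2\psi-cx .
$$

Thus $x(o)=1$ and $v(o)=c$. Define also

$$
Q_x=(1-\gamma)\eta+\gamma Px,\qquad Q_\psi=(1-\gamma)(f+\eta)+\gamma P\psi,
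$$

$$
Q_v=2Q_\psi-cQ_x=(1-\gamma)\big(2f+(2-c)\eta\big)+\gamma Pv .
$$

All these quantities are continuous in $(\pi,f)$. Kakutani's theorem gives a pair such that

1. $f$ minimizes $\langle d_o^\pi,\cdot\rangle$ over $\mathcal F$;
2. each $\pi(s)$ is supported on maximizers of $v(s)Q_x(s,\cdot)+x(s)Q_v(s,\cdot)$.

The first property gives

$$
c-\eta=\min_{z(s,a)>0}\frac{d_o^\pi(s,a)}{z(s,a)}\le1, \tag{15}
$$

so $0<c<2$. Stopping at the hub gives $\psi\ge\eta(1-\phi)+c\phi$. Hence $v\ge(2-c)\eta(1-\phi)+c\phi>0$. Also $x\ge\eta>0$.

The $\pi(s)$-average of the objective in the second property is $2x(s)v(s)$. For $s\ne o$, this follows from the Bellman equations for $x$ and $\psi$. At $s=o$, the objective is $cQ_x+Q_v=2Q_\psi$, whose average is $2c$. Consequently, for every $(s,a)$,

$$
\frac12\Big(\frac{Q_x(s,a)}{x(s)}+\frac{Q_v(s,a)}{v(s)}\Big)\le1 .
$$

Dropping the nonnegative terms containing $\eta$ gives (5), with $q=1/2$ and $f/v$ in place of $f$. By Lemma 2(i), $\langle z,f/v\rangle\le1$. Since $\langle z,f\rangle=1$, we get $\max v\ge1$.

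Fix $s$, and put $X=x(s)^{1/R}$ and $Y=(v(s)/c)^{1/R}$. Lemma 2(ii), applied from $o$ to $s$ and from $s$ to $o$, gives

$$
X+Y\le\frac2\gamma,\qquad \frac1X+\frac1Y\le\frac2\gamma .
$$

Hence $1\le(2/\gamma-X)(2/\gamma-1/X)$, which simplifies to $X+1/X\le2/\gamma$. So $X\in[\rho,1/\rho]$, and by symmetry the same holds for $Y$.

The bound on $X$ gives $\phi(s)\ge\rho^R-\eta$ for every $s$. The bound on $Y$ gives $c\ge\rho^R\max v\ge\rho^R$, so $d_o^\pi\ge(\rho^R-\eta)z$ by (15). By the strong Markov property,

$$
d_s^\pi\ge\phi(s)\,d_o^\pi\ge(\rho^R-\eta)^2z .
$$

Let $\eta\to0$ and take a convergent subsequence of policies. ∎

*Proof of Theorem 4.1.* Fix a belief $\theta$, and let $d$ be the occupancy measure of $\pi'(\theta)$ from the hub. Since $\pi'$ is oblivious, $d$ does not depend on the true type. Lemma 1 and Proposition 4.1 give a stationary $\pi(\theta)$ with

$$
d_s^{\pi(\theta)}\ge\frac{\rho^{2R}}{1+R(1-\gamma)}\,d\qquad\text{for all }s .
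$$

Rewards lie in $[0,1]$, so every type $\theta^\star$ satisfies

$$
V^{\pi(\theta),\theta^\star}(s)\ge V^{\pi'(\theta),\theta^\star}(o)-(1-\rho^{2R})-R(1-\gamma).
$$

Travelling from $o$ to $s$ shows that

$$
V^{\star,\theta^\star}(o)\ge\gamma^RV^{\star,\theta^\star}(s)\ge V^{\star,\theta^\star}(s)-R(1-\gamma).
$$

Combine the last two inequalities, and take the supremum over $s$ and over pairs $(\theta,\theta^\star)$ within distance $\varepsilon$. ∎

## F Proof of Theorem 4.2

An oblivious strategy can choose a corridor uniformly at random, reach its end within $2R$ steps, and harvest forever. From every state and against every type, it earns at least $\gamma^{2R}(1-1/N)\ge1-3R(1-\gamma)$. This bounds its opportunity and its risk.

Now fix any stationary policy. Let $A^{(j)}$ and $B^{(j)}$ be the quantities of Lemma 4 for corridor $j$, and choose $i$ to maximize $A^{(i)}$. From the hub, every step belongs to a $1$-excursion into some corridor. The expected weight of all harvests is therefore at most $A^{(i)}$.

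Start at the end of corridor $i$, against type $i$. Nothing is earned before the hub is reached, so the payoff is at most

$$
B^{(i)}A^{(i)}\le\rho^{2R}. \tag{16}
$$

Walking to the end of another corridor earns $\gamma^{2R}\ge1-2R(1-\gamma)$. This proves the bound on risk.

Finally, let $z$ be uniform on the $N$ harvest actions. This measure is invariant. A stationary policy with $d_s^\pi\ge cz$ for all $s$ earns at least $c(1-1/N)$ from every state and against every type. By (16), $c\le\rho^{2R}N/(N-1)$. Letting $N\to\infty$ shows that the constant in Proposition 4.1 is optimal. ∎
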